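# One Minimum-Volume Ellipsoid for Near-Optimal Affine-Image Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-image SDP-CROWN certifies ReLU networks against $\ell_2$ adversaries by replacing a dense semidefinite constraint with a scaled diagonal-dominance test. It also keeps an axis-aligned ellipsoid that contains the affine image and is therefore redundant as a set. We show that this ellipsoid decides how much the test loses. On a layer of $m$ neurons, the existing ellipsoid can leave the certified radius a factor $\Theta(m^{1/4})$ below that of the dense constraint. The axis-aligned ellipsoid of minimum volume, computed once from the weights, reduces the factor to $1.1\,m^{1/6}$ for every network, at no extra cost per backward pass. The exponent $1/6$ is optimal among precomputed block certificates. For a layer with $n$ inputs and $N\ge(m+n)^{12}$ semidefinite blocks of size $B$, chosen with full knowledge of the weights, the best worst-case factor is $\Theta(1+\min\{(m/K)^{1/6},(n/K)^{1/4}\})$, where $K=B+\lceil\log N\rceil$. We also construct multi-layer ellipsoids that lose at most $m^{1/4}$ against jointly optimized ellipsoids at any depth, whereas the existing forward pass can lose a factor exponential in the depth.

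## 1 Introduction

Bound propagation verifies a network one layer at a time, so its strength depends on what it knows about each layer's preactivations. Against an $\ell_2$ adversary, elementwise intervals discard too much. SDP-CROWN (Chiu et al., 2025) adds an axis-aligned ellipsoid. Affine-image SDP-CROWN (Chiu et al., 2026) further adds the exact image of the previous layer's ellipsoid. Using this image requires a dense semidefinite constraint at every optimization step, which its authors replace by a scaled Gershgorin test.

The resulting domain has a curious feature. The axis-aligned ellipsoid contains the affine image, so it removes no point and cannot improve the dense bound. Yet its multiplier appears inside the Gershgorin test. There it acts as a semidefinite inequality proved in advance, and the test only has to handle the remainder.

This suggests a question: *How much of the dense bound can precomputed inequalities recover, and which ones should be precomputed?* The difficulty is that the optimal multipliers vary with the input and the specification, while the inequalities must be fixed beforehand. We show that one well-chosen ellipsoid improves the worst case by a polynomial factor. We also show that polynomially many further ellipsoids, bases and constant-size blocks improve it by at most a logarithmic factor.

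### 1.1 Contributions

We determine the worst-case loss in certified radius relative to the dense bound (Proposition 1 and Theorems 1 and 2).

| | Existing ellipsoid | Minimum-volume ellipsoid |
|---|---|---|
| Ellipsoid and box | $\Theta(m^{1/2})$ | $\Theta(m^{1/4})$ |
| Ellipsoid and Gershgorin test | $\Theta(m^{1/4})$ | at most $1.1\,m^{1/6}$, and $\Omega((m/\log m)^{1/6})$ |

Theorem 2 gives the tradeoff between block size, number of blocks and loss, up to absolute constants. Its lower bound persists under branch-and-bound. Theorem 3 constructs enclosures from several layers at once, a direction that Chiu et al. (2026) leave open. Appendix E treats convolutional layers and $\ell_p$ inputs.

### 1.2 Related work

Semidefinite programming (SDP) relaxations for verification go back to Raghunathan et al. (2018). Zhang (2020) and Azuma et al. (2025) give conditions for exactness, and Chiu et al. (2025) prove their offset exact on a centered ball. Cheaper variants use diagonal dominance (Chiu et al., 2026) or selected $2\times2$ minors (Maleki et al., 2026). Our multi-layer ellipsoids use diagonal multipliers of the kind found in Lipschitz estimation (Fazlyab et al., 2019; Kuang et al., 2026).

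Small-block approximations of the semidefinite cone are studied by Boman et al. (2005), Ahmadi and Majumdar (2019) and Zheng et al. (2023). The closest lower bounds are those of Fawzi (2021) and Song and Parrilo (2021). They concern approximations of the whole cone that ignore the problem data, and their rates correspond to our term $(n/K)^{1/4}$ up to logarithms. Song and Parrilo remark that approximations adapted to the data might do better. For the constraint arising in verification, Theorem 2 determines how much better adapted subspaces can do.

Several of our tools are known. The optimality condition in Lemma 3 is that of D-optimal design and proportional fairness (Kiefer and Wolfowitz, 1960; Kelly et al., 1998). Chan et al. (2015) obtain a cube root for sparse PCA by a similar balance between a spectral bound and a local one. Lemma 4 uses the sine transform of Krivine (1977) to approximate small blocks polyhedrally; see also Aubrun and Szarek (2017). Lemma 5 adapts the PAC-Bayesian argument of Oliveira (2016).

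### 1.3 Notations

We write $\odot$ for the elementwise product, $t_+=\max\{t,0\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The rows of $W$ are $w_j^T$ and are assumed nonzero, and $W_S$ collects those indexed by $S$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For symmetric $M$, the matrix $\bar M$ has the same diagonal and off-diagonal entries $|M_{ij}|$. The letter $C$ denotes an absolute constant that may change between lines, and $\asymp$ denotes equality up to such constants.

## 2 Background

### 2.1 Verification by bound propagation

Consider $z^{(k)}=W^{(k)}x^{(k-1)}+b^{(k)}$ and $x^{(k)}=\operatorname{ReLU}(z^{(k)})$ for $k=1,\dots,L$. The task is to prove $c^Tx^{(L)}+c_0>0$ whenever $\|x^{(0)}-\hat x\|_2\le\rho$. Starting from $\varphi_0(c)=c^T\hat x-\rho\|c\|_2$, bound propagation computes
$$\varphi_k(c)=\sup\ \varphi_{k-1}(W^{(k)T}g)+g^Tb^{(k)}+h,$$
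where the supremum runs over a family of valid inequalities $g^Tz+h\le c^T\operatorname{ReLU}(z)$ for layer $k$.

Applying $\varphi_{k-1}$ to the rows of $\pm W^{(k)}$ gives an interval for each $z_j$. Let $\bar p_jz_j+\bar q_j$ be the chord of the ReLU over this interval. The *certified radius* is the supremum of all $\rho$ with $\varphi_L(c)+c_0>0$. Throughout, all bound parameters are optimized exactly.

### 2.2 Affine-image SDP-CROWN

Fix a layer, and let $\hat z$ be its preactivation at $\hat x$. The forward pass supplies an incoming axis-aligned ellipsoid with semiaxes proportional to $\rho$. After absorbing its shape into the weights $W\in\mathbb R^{m\times n}$, the preactivations lie in $\{\hat z+\rho Wu:\|u\|_2\le1\}$. Define
$$\sigma_\star(\lambda)=\|W^T\operatorname{diag}(\lambda)W\|_2,\qquad \mathcal P=\{\lambda\ge0:\sigma_\star(\lambda)\le1\}.$$
The ellipsoid $\sum_j\omega_j(z_j-\hat z_j)^2\le\rho^2$ contains the affine image exactly when $\omega\in\mathcal P$. Existing methods use the *row-norm ellipsoid*
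$$\omega_j=(\kappa a_j)^{-2},\qquad a_j=\|w_j\|_2,\qquad\kappa=\|\operatorname{diag}(a)^{-1}W\|_2.\tag{1}$$
Its semiaxes pass to the next layer, because the ReLU is 1-Lipschitz in each coordinate.

Call $\sigma:\mathbb R^m_+\to[0,\infty]$ a *surrogate* if it is convex and positively homogeneous, $\sigma(0)=0$, and $\sigma\ge\sigma_\star$. For any $g$ and any $\lambda,\tau\ge0$, a surrogate gives the valid offset
$$h=-\tau^T\bar q-\frac12\Big[\rho^2\sigma(\lambda)+\sum_j\Big(\frac{\phi_j^2}{\lambda_j}-\lambda_j\hat z_j^2\Big)\Big],\tag{2}$$
where $0/0=0$ and
$$\phi_j=\min\{c_j-g_j+\tau_j(1-\bar p_j)-\lambda_j\hat z_j,\ \ g_j+\tau_j\bar p_j+\lambda_j\hat z_j,\ \ 0\}.$$
The choice $\sigma=\sigma_\star$ is the *dense bound*. Theorem 1 of Chiu et al. (2026) is the choice
$$\sigma^{\rm dd}_\omega(\lambda)=\inf_{\eta\ge0}\ \eta+\Gamma\big(W^T\operatorname{diag}(\lambda-\eta\omega)W\big),\qquad\Gamma(M)=\inf_{l>0}\max_i\frac{((\bar Ml)_i)_+}{l_i}.$$
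The Collatz–Wielandt formula gives
$$\Gamma(M)=\max\{u^T\bar Mu:u\ge0,\ \|u\|_2\le1\}\le\|M\|_F,\tag{3}$$
so $\Gamma$ is convex. We also use
$$\sigma^{\rm box}_\omega(\lambda)=\inf_{\eta\ge0}\ \eta+\sum_ja_j^2(\lambda_j-\eta\omega_j)_+,$$
which costs $O(m)$ operations for a given $\eta$. With one hidden layer, it gives the same bound as prior SDP-CROWN with intervals and a free slope $g$ (Appendix A.1).

## 3 Looseness in existing surrogates

Chiu et al. (2026) separate geometric from functional loss. We isolate the part of the functional loss that comes from avoiding the dense constraint.

**Surrogate loss.** Let $\rho_\sigma$ and $\rho_\star$ be the radii certified with $\sigma$ and $\sigma_\star$. We define $\operatorname{loss}(\sigma)$ as the least $D\ge1$ such that $\rho_\sigma\ge\rho_\star/D$ for every one-hidden-layer network with weights $W$, over all biases, inputs and specifications.

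**Proposition 1.** *For the row-norm ellipsoid, every $W$ satisfies $\operatorname{loss}(\sigma^{\rm box}_\omega)\le m^{1/2}$ and $\operatorname{loss}(\sigma^{\rm dd}_\omega)\le m^{1/4}$. Each of the following holds for some $W$, for infinitely many $m$:*

*(a) $\operatorname{loss}(\sigma^{\rm box}_\omega)\ge(m/8)^{1/2}$ for the row-norm ellipsoid;*

*(b) $\operatorname{loss}(\sigma^{\rm dd}_\omega)\ge0.4\,m^{1/4}$ for the row-norm ellipsoid;*

*(c) $\operatorname{loss}(\sigma^{\rm box}_\omega)\ge0.5\,m^{1/4}$ for every $\omega\in\mathcal P$.*

The weakness of (1) is its common factor $\kappa$. One cluster of parallel rows inflates every semiaxis, and the ellipsoid then says little about the other neurons. The Gershgorin test must handle those neurons alone, and it cannot see cancellation between signs. The proof is in Appendix B.

## 4 This work: SDP-CROWN with a minimum-volume ellipsoid

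We choose the ellipsoid by solving
$$\max_\omega\ \sum_j\log\omega_j\quad\text{s.t.}\quad\omega\in\mathcal P.\tag{4}$$
This is a convex determinant maximization problem (Vandenberghe et al., 1998). It does not involve the input, radius or specification, so it is solved once per layer.

**Theorem 1.** *Given $W\in\mathbb R^{m\times n}$, let $\omega$ solve (4). Then*
$$\operatorname{loss}(\sigma^{\rm box}_\omega)\le m^{1/4},\qquad\operatorname{loss}(\sigma^{\rm dd}_\omega)\le1.1\,m^{1/6}.$$
*The same bounds on $\rho_\star/\rho_\sigma$ hold for networks of any depth and width at most $m$, when both verifiers use the same incoming ellipsoids.*

The reason is that any $\lambda\in\mathcal P$ exceeds $t\omega$ on at most $m/t$ neurons. The ellipsoid covers the other neurons at cost $t$. The remainder has rank at most $m/t$, so the Gershgorin test covers it at cost $\sqrt{m/t}$. The two costs balance at $m^{1/3}$, and the radius pays the square root. Appendix A gives the proof.

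Thus the new ellipsoid with no Gershgorin test already matches the worst-case guarantee of affine-image SDP-CROWN. Keeping (1) under a second multiplier also ensures that no existing bound gets worse.

### 4.1 Optimality among precomputed certificates

Let $\mathcal V=\{V_1,\dots,V_N\}$ be subspaces of $\mathbb R^n$ of dimension at most $B$. They may depend arbitrarily on $W$. The associated *block surrogate* is
$$\sigma_{\mathcal V}(\lambda)=\inf\Big\{s:\ sI-W^T\operatorname{diag}(\lambda)W=\sum_iY_i,\ \ Y_i\succeq0,\ \ \operatorname{range}(Y_i)\subseteq V_i\Big\}.$$
A precomputed inequality $I-W^T\operatorname{diag}(\omega)W\succeq0$ is a sum of $n$ fixed rank-one terms. A scaled diagonally dominant matrix is a sum of $2\times2$ positive semidefinite blocks (Boman et al., 2005). Hence $B=2$ and polynomial $N$ cover the box, polynomially many ellipsoids and Gershgorin tests in polynomially many fixed bases, all used together.

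**Theorem 2.** *Let $m,n\ge2$, $B\ge1$, $N\ge(m+n)^{12}$ and $K=B+\lceil\log N\rceil$. Then*
$$\sup_{W\in\mathbb R^{m\times n}}\ \inf_{\mathcal V}\ \operatorname{loss}(\sigma_{\mathcal V})\ \asymp\ 1+\min\Big\{\Big(\frac mK\Big)^{1/6},\Big(\frac nK\Big)^{1/4}\Big\}.$$
*If $n\ge2m$ and $m\ge CK$, there is a single one-hidden-layer network and a distribution of inputs such that, for every $\mathcal V$, the ratio $\rho_\star/\rho_{\sigma_{\mathcal V}}$ is at least $(m/K)^{1/6}/C$ with probability at least $1-1/N$.*

The proof is in Appendix C. A smaller family can be padded to size $N$, so Theorem 1 is optimal within $O((\log m)^{1/6})$ among polynomial-size families of constant-size blocks. Constant loss requires $K=\Omega(\min\{m,n\})$. The second statement shows that knowing the biases, specification and input distribution does not help.

### 4.2 Integration with multi-layer enclosures

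Theorem 1 keeps the incoming ellipsoids fixed. A stronger verifier would optimize them too. Using the original weights, set $\mathcal P_0=\{\mathbf 1\}$ and
$$\mathcal P_k=\{\lambda\ge0:\ W^{(k)T}\operatorname{diag}(\lambda)W^{(k)}\preceq\operatorname{diag}(\mu)\text{ for some }\mu\in\mathcal P_{k-1}\}.$$
By induction, every $\lambda\in\mathcal P_k$ defines a valid ellipsoid at layer $k$. Let $\rho_{\rm joint}$ be the radius certified by (2) with the gauge of $\mathcal P_k$ in place of $\sigma$ at each layer. This verifier dominates the dense bound for every forward pass that encloses each affine image in a concentric axis-aligned ellipsoid.

**Theorem 3.** *(a) At each layer, let $\omega$ solve (4) over $\mathcal P_k$, and set $a_j^{-2}=\max_{\lambda\in\mathcal P_k}\lambda_j$. On every network of width at most $m$, the surrogate $\sigma^{\rm box}_\omega$ certifies radius at least $\rho_{\rm joint}/m^{1/4}$.*

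*(b) For every $L$ and every $m=2\cdot4^i$ with $i\ge1$, there is a network of width $m$ with $L$ hidden layers on which the forward pass (1) certifies radius at most $2(128/m)^{(L-1)/2}\rho_{\rm joint}$, even with the dense bound at every layer.*

Part (a) needs $m+1$ convex programs per layer, solved once. Afterwards it adds $O(m)$ operations per layer to a backward pass. The proof is in Appendix D.

### 4.3 Integration with branch-and-bound

The new ellipsoids remain valid after ReLU splits, so they need no recomputation. Splitting does not remove the barrier of Theorem 2.

**Corollary 1.** *Take the network and inputs of Theorem 2 and any $\mathcal V$. With probability at least $1-1/N$, ReLU splitting with the root intervals needs $\exp(m^{2/3}/C)$ leaves to certify radius $C(K/m)^{1/6}\rho_\star$. This holds even if all multipliers are reoptimized at every leaf.*

## A Proof of Theorem 1

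### A.1 The primal relaxation

We first write the absolute-split relaxation of Chiu et al. (2026) for a general surrogate. At layer $k$, put $y=x^{(k)}$ and
$$v_j=(z_j-\hat z_j)^2+4y_j(y_j-z_j)=(2y_j-z_j)^2-2z_j\hat z_j+\hat z_j^2.$$
This function is convex in $(z_j,y_j)$. It is nonnegative when $y_j\ge\operatorname{ReLU}(z_j)$, and it equals $(z_j-\hat z_j)^2$ on the graph of the ReLU. Consider the constraints
$$z=W^{(k)}x^{(k-1)}+b^{(k)},\qquad\operatorname{ReLU}(z)\le y\le\bar p\odot z+\bar q,\tag{5}$$
$$\lambda^Tv\le\rho^2\sigma(\lambda)\quad\text{for all }\lambda\ge0.\tag{6}$$

**Lemma 1.** *For $\rho>0$, the value $\varphi_k(c)$ is the minimum of $c^Tx^{(k)}$ subject to $\|x^{(0)}-\hat x\|_2\le\rho$ and (5)–(6) at layers $1,\dots,k$.*

*Proof.* By induction the intervals are valid, so every true trajectory is feasible. The ball and (5) define a compact convex set. By homogeneity, imposing (6) is the same as adding $\sup_\lambda\frac12(\lambda^Tv-\rho^2\sigma(\lambda))$ for each layer. The resulting function is continuous and convex in the primal variables and concave in the multipliers. The minimax theorem (Fan, 1953) therefore moves the supremum outside.

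Fix the multipliers $\lambda$. Dualize the equalities with $g$ and the chords with $\tau$. There is no duality gap, because (5) is polyhedral and the trajectory of $\hat x$ starts in the interior of the ball. The input contributes $\varphi_0$, and the rest separates over neurons.

For one neuron, let $c$ denote its coefficient in the backward pass, and put $s=y\ge0$ and $t=y-z\ge0$. Its term is
$$[c-g+\tau(1-\bar p)-\lambda\hat z]\,s+[g+\tau\bar p+\lambda\hat z]\,t+\tfrac\lambda2(s+t)^2+\tfrac\lambda2\hat z^2-\tau\bar q.$$
The minimum over $s,t\ge0$ is $-\phi^2/(2\lambda)+\lambda\hat z^2/2-\tau\bar q$. Summing gives the recursion with offset (2). ∎

For $\sigma^{\rm box}_\omega$, constraint (6) says $\omega^Tv\le\rho^2$ and $v_j\le\rho^2a_j^2$. At the first layer, the latter already follows from (5), because $v_j$ is convex and is at most $\rho^2a_j^2$ on the ReLU graph over the interval. This proves the equivalence stated in Section 2.2.

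**Lemma 2.** *(a) Let $D\ge1$. Suppose that at each layer, every $\lambda\in\mathcal P$ has some $\mu\ge\lambda$ with $\sigma(\mu)\le D^2$. Then $\rho_\sigma\ge\rho_\star/D$.*

*(b) Suppose that $1\le\|w_j\|_2\le2$ for all $j$. Let $S\ne\emptyset$ and $0<\nu\le1$ satisfy $\nu\mathbf 1_S^T\lambda\le\sigma(\lambda)$ for all $\lambda\ge0$. For the network $1-\mathbf 1^T\operatorname{ReLU}(z)$ with $\hat z=-2\cdot\mathbf 1_{S^c}$,*
$$\rho_\star/\rho_\sigma\ge\sqrt{\nu|S|}\,/\,(2\|W_S\|_2).$$

*Proof.* (a) We show by induction on the layers that the feasible set for $(\sigma,\rho)$ lies in that for $(\sigma_\star,D\rho)$. Inclusion up to layer $k-1$ makes the intervals at layer $k$ nested. A feasible $(z_j,y_j)$ lies in the convex hull of the ReLU graph over the smaller interval, so it satisfies (5) for the larger one. Since $v\ge0$, we have $\lambda^Tv\le\mu^Tv\le D^2\rho^2$ for all $\lambda\in\mathcal P$. This is (6) for $(\sigma_\star,D\rho)$.

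(b) Take $x^{(0)}=\hat x$, $z=\hat z$ and $y=\frac\rho2\sqrt\nu\,\mathbf 1_S$. This point satisfies (5), since $\bar q_j\ge\rho/2$ on $S$. It has $v=\rho^2\nu\mathbf 1_S$, so it satisfies (6). Hence $\rho_\sigma\le2/(\sqrt\nu|S|)$.

For the dense bound and $\rho\le1$, the neurons outside $S$ are inactive. On $S$ we have $y_j\le2y_j-z_j=\sqrt{v_j}$. Cauchy–Schwarz and (6) with $\lambda=\mathbf 1_S$ give $\mathbf 1^Ty\le\rho\sqrt{|S|}\,\|W_S\|_2$. Hence $\rho_\star\ge1/(\sqrt{|S|}\,\|W_S\|_2)$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Let $\mathcal P\subset\mathbb R^m_+$ be compact and convex and contain a positive vector, and let $\omega$ solve (4). For every $\lambda\in\mathcal P$ and $t>0$, there is $\theta\in[0,1]^m$ with*
$$\lambda\le t\omega+\theta\odot\lambda,\qquad\mathbf 1^T\theta\le m/(4t).$$

*Proof.* Put $\xi_j=\lambda_j/\omega_j$. First-order optimality in the direction $\lambda-\omega$ gives $\sum_j\xi_j\le m$. Take $\theta_j=(1-t/\xi_j)_+$, with $\theta_j=0$ if $\xi_j=0$. Then $\theta_j\lambda_j=(\lambda_j-t\omega_j)_+$, and $(\xi_j-2t)^2\ge0$ gives $\theta_j\le\xi_j/(4t)$. ∎

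*Proof of Theorem 1.* Given $\lambda\in\mathcal P$, take $\mu=t\omega+\theta\odot\lambda$ and $\eta=t$. Since $\lambda_ja_j^2\le1$,
$$\sigma^{\rm box}_\omega(\mu)\le t+m/(4t),$$
which equals $\sqrt m$ at $t=\sqrt m/2$.

Next let $M=W^T\operatorname{diag}(\theta\odot\lambda)W$. We have $0\preceq M\preceq I$, so
$$\|M\|_F^2\le\operatorname{tr}M=\sum_j\theta_j\lambda_ja_j^2\le m/(4t).\tag{7}$$
By (3), $\sigma^{\rm dd}_\omega(\mu)\le t+\sqrt{m/(4t)}$. At $t=(m/16)^{1/3}$, this equals $3(m/16)^{1/3}\le1.21\,m^{1/3}$. Lemma 2(a) now gives all the claims. ∎

## B Proof of Proposition 1

For the upper bounds, take $\mu=\lambda\in\mathcal P$ and $\eta=0$. Then $\sigma^{\rm box}_\omega(\lambda)\le m$. The first two steps of (7) with $\theta=\mathbf 1$ give $\sigma^{\rm dd}_\omega(\lambda)\le\sqrt m$. Lemma 2(a) applies.

The lower bounds use Lemma 2(b), with unit rows and $\|W_S\|_2=1$. For $\sigma^{\rm box}_\omega$, its hypothesis holds with $\nu=1$ whenever $\mathbf 1_S^T\omega\le1$.

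(a) Let $S$ index $m/2$ orthonormal rows. Add $m/2$ copies of a unit vector orthogonal to them. Then $\omega=(2/m)\mathbf 1$, so $\mathbf 1_S^T\omega=1$.

(b) Let $H=(2I_4-\mathbf 1\mathbf 1^T)^{\otimes i}$ and $u=4^i$. This is a symmetric sign matrix with unit diagonal and $H^2=uI$. Its eigenvalue $\sqrt u$ therefore has multiplicity $(u+\sqrt u)/2$. Let $S$ index an orthonormal basis of that eigenspace, and add $\sqrt u$ copies of the new coordinate vector $e_{u+1}$. Then $m=(u+3\sqrt u)/2$ and $\omega=\mathbf 1/\sqrt u$.

Set $X=(H/u)\oplus0$ and $\nu=1/\sqrt u$. Testing (3) with the vector $(\mathbf 1/\sqrt u,0)$ shows that $\langle X,M\rangle\le\Gamma(M)$ for every symmetric $M$. Also, $w_j^TXw_j$ equals $\nu$ on $S$ and zero elsewhere. Hence
$$\nu\mathbf 1_S^T\lambda\le\eta\,\nu\mathbf 1_S^T\omega+\Gamma\big(W^T\operatorname{diag}(\lambda-\eta\omega)W\big),\qquad\nu\mathbf 1_S^T\omega=\frac{\sqrt u+1}{2\sqrt u}\le1.$$
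The loss is thus at least $\sqrt{(\sqrt u+1)/8}\ge0.4\,m^{1/4}$.

(c) Let $m=u^2$, and take $u$ copies of each of $e_1,\dots,e_u$. For any $\omega\in\mathcal P$, the weights of the copies of $e_i$ sum to at most one. Let $S$ contain the lightest copy of each. Then $|S|=u$ and $\mathbf 1_S^T\omega\le1$. ∎

## C Proof of Theorem 2

### C.1 The upper bound

**Lemma 4.** *There is a family of at most $N-n$ subspaces of dimension at most $B$ with the following property. For every symmetric $M$ with $\|M\|_2\le1$, there is $s\le C(1+\|M\|_F/\sqrt K)$ such that $sI-M$ is a sum of positive semidefinite matrices with ranges in these subspaces.*

*Proof.* Let $b=\max\{\lfloor B/2\rfloor,\lfloor\frac14\log_2N\rfloor\}$, so that $K\le Cb$ and $b\ge\log n$. Partition the $n$ coordinates into $q=\lceil n/b\rceil$ sets of size at most $b$. For orthogonal $U,U'$ with corresponding column blocks $U_i,U'_j$, put
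$$\alpha=\alpha(M)=\max_{i,j}\|U_i^TMU'_j\|_2\le\|M\|_2.$$

*Decomposition.* We may assume $M\ne0$. Then
$$2q\alpha\|x\|_2^2-x^TMx=\sum_{i,j}\Big[\alpha\|U_i^Tx\|_2^2+\alpha\|U_j'^Tx\|_2^2-x^TU_i(U_i^TMU'_j)U_j'^Tx\Big].$$
Each term is the quadratic form of $\alpha A(I-E)A^T$, where $A=[U_i,U'_j]$ and $E$ is symmetric with zero diagonal and $\|E\|_2\le\frac12$. If $2b\le B$, the range of $A$ is an admissible subspace.

Otherwise $4^b\le\sqrt N$. Let $\Sigma=I-\sin[\frac\pi2E]$, with the sine taken entrywise. The spectral norm is submultiplicative under $\odot$, so $\|\sin[\frac\pi2E]\|_2\le\sinh(\pi/4)<1$. Thus $\Sigma$ is a correlation matrix. The sign vector $\xi$ of a centered Gaussian with covariance $\Sigma$ satisfies
$$\mathbb E\,\xi\xi^T=\tfrac2\pi\arcsin[\Sigma]=I-E.$$
The term therefore decomposes over the at most $4^b$ lines spanned by the vectors $A\xi$. In either case, one pair $(U,U')$ uses at most $n^2\sqrt N$ subspaces, none depending on $M$.

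*Choice of bases.* If $b\ge n$, one pair gives $s\le2$. Otherwise draw $U,U'$ independently from the Haar measure. Fix $M$, and set $F=\|M\|_F+\sqrt b$ and $\beta=\sqrt b/(2F)\le\frac12$.

A uniform unit vector $u$ satisfies $\mathbb Ee^{u^Ty}\le e^{\|y\|_2^2/(2n)}$, which is the moment generating function of $\mathcal N(0,I/n)$. Applying this to independent $u,u'$ in turn gives
$$\mathbb E\,e^{\beta n\,u^TMu'}\le\det(I-\beta^2M^2)^{-1/2}\le e^{\beta^2\|M\|_F^2}\le e^{b/4}.$$
Hence $u^TMu'>20\sqrt bF/n$ has probability at most $e^{-9b}$. Take $\frac14$-nets of size at most $9^b$ on both sides of each block. A union bound gives $\alpha(M)\le40\sqrt bF/n$, except with probability $n^281^be^{-9b}\le\frac14$.

The spectral unit ball of symmetric matrices has a $(1/n)$-net of size at most $(1+2n)^{n^2}\le3^{n^3}$. Draw $n^3$ independent pairs. With positive probability, every net point has a successful pair. Passing from $M$ to a nearest net point changes $\alpha$ by at most $1/n$ and $\|M\|_F$ by at most one. Since $q\le2n/b$, some pair gives $s=2q\alpha\le C(1+\|M\|_F/\sqrt b)$. The family has at most $n^5\sqrt N\le N-n$ members. ∎

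To obtain the upper bound, let $\omega$ solve (4), and add the $n$ lines of an eigenbasis of $I-W^T\operatorname{diag}(\omega)W$. For $\lambda\in\mathcal P$, take $\mu$ and $M$ as in (7). Then
$$\sigma_{\mathcal V}(\mu)\le t+C\big(1+\sqrt{m/(tK)}\big),$$
and we choose $t=(m/K)^{1/3}$. Alternatively, $\mu=\lambda$ gives $\sigma_{\mathcal V}(\mu)\le C(1+\sqrt{n/K})$. Lemma 2(a) completes this half of the proof.

### C.2 The lower bound

Set $d=\lfloor\min\{(m/K)^{1/3},(n/K)^{1/2}\}\rfloor$ and $r=Kd^2$, so that $r\le n$ and $rd\le m$. We must prove a loss of at least $\sqrt d/C$. Every loss is at least one, so we may assume that $d$ exceeds a large absolute constant.

**The layer.** Take $G=\lfloor\varepsilon r\rfloor$ groups of $d$ rows, where $\varepsilon\in(0,1)$ is an absolute constant fixed below. Draw the rows independently and uniformly from $\{\pm r^{-1/2}\}^r$. Let $S$ contain one independent, uniformly chosen row from each group.

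A $u\times r$ matrix of independent signs has norm at most $C(\sqrt u+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this with $t^2=3u\log(erd/u)$ to each set of $u$ rows. There are at most $(erd/u)^u$ such sets. Except with probability $2\sum_{u\ge1}e^{-2u}<\frac13$, we obtain
$$\|W_T\|_2^2\le C_0\Big(1+\frac ur\log\frac{erd}u\Big)\quad\text{for all }T\text{ with }|T|=u\ge1,\tag{8}$$
where $C_0$ does not depend on $\varepsilon$.

The same estimate with $t=\sqrt r$ and Markov's inequality show that $\Pr_S(\|W_S\|_2>C)\le4e^{-r}$ for at least half of all $W$. Fix a $W$ with both properties. Choose $\varepsilon$ small enough that (8) gives $\|W\|_2^2\le d/2$ for large $d$. Define
$$\delta_j=(\mathbf 1_S)_j-1/d,\qquad Z=\sum_j\delta_jw_jw_j^T.$$
The matrix $Z$ is large along the selected rows. The next lemma shows that no fixed small subspace sees much of its negative part.

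**Lemma 5.** *Fix $V\in\mathbb R^{r\times b}$ with orthonormal columns and $1\le b\le B$. With probability at least $1-2e^{-3K}$ over $S$, we have $V^TZV\succeq-(C_1/d)I$, where $C_1\ge1$ is an absolute constant.*

*Proof.* Put $\beta=r/d=Kd$. For $A\succeq0$ of unit trace, let $y_j=w_j^TAw_j$, and let $T(A)$ index the $\beta$ largest entries of $y$. The sum of the $u$ largest entries is at most the right side of (8), so the $u$th largest is at most $C_0(1/u+r^{-1}\log(erd/u))$. Since $\sum_{u\le rd}\log^2(erd/u)\le5rd$, it follows that
$$\sum_{j\in T(A)}y_j\le\|W_{T(A)}\|_2^2\le C,\qquad\max_{j\notin T(A)}y_j\le\frac C\beta,\qquad\sum_{j\notin T(A)}y_j^2\le\frac C\beta.\tag{9}$$

Independence of the groups and $\log x\le x-1$ give, for all real $\zeta_j$,
$$\log\mathbb E\exp\Big(\sum_j\delta_j\zeta_j\Big)\le\frac1d\sum_j(e^{\zeta_j}-1-\zeta_j).$$
The summand is at most $\min\{|\zeta_j|,\zeta_j^2\}$ when $\zeta_j\le0$, and at most $C\zeta_j^2$ when $\zeta_j$ is bounded above by an absolute constant. By (9), every fixed index set $J$ and every $t\ge0$ satisfy
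$$\log\mathbb E\exp\Big(-t\beta\sum_{j\in J}\delta_jy_j\Big)\le CK(t+t^2),\tag{10}$$
$$\log\mathbb E\exp\Big(\beta\sum_{j\notin T(A)}\delta_jy_j\Big)\le CK.\tag{11}$$

Now set $T=T(VV^T/b)$ and $Z'=\sum_{j\notin T}\delta_jV^Tw_jw_j^TV$. Since $\delta_j\ge-1/d$, (9) gives $V^TZV\succeq Z'-(C/d)I$. By (11) and Markov's inequality, $\beta\operatorname{tr}(Z')/b\le CK$ except with probability $e^{-3K}$.

Let $\Psi(\xi)=CK(\|\xi\|_2^2+\|\xi\|_2^4)$, with the constant from (10), and let $\pi_a=\mathcal N(a,I/b)$ on $\mathbb R^b$. Apply (10) with $J=T^c$, $t=\|\xi\|_2^2$ and $A=V\xi\xi^TV^T/t$. Fubini's theorem and Markov's inequality show that
$$\int\exp\big(-\beta\xi^TZ'\xi-\Psi(\xi)\big)\,d\pi_0(\xi)\le e^{3K}$$
except with probability $e^{-3K}$.

For a unit vector $a$, the relative entropy of $\pi_a$ with respect to $\pi_0$ is $b/2$. Changing measure and applying Jensen's inequality gives, for all unit $a$ simultaneously,
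$$-\beta\Big(a^TZ'a+\frac{\operatorname{tr}Z'}b\Big)\le\int\Psi\,d\pi_a+3K+\frac b2\le CK.$$
Together with the trace bound, this gives $a^TZ'a\ge-CK/\beta=-C/d$. ∎

*Proof of the lower bound in Theorem 2.* Pad $W$ to size $m\times n$ with zero columns and copies of its first row. Given $\mathcal V$, apply Lemma 5 to the projections of its members onto the first $r$ coordinates, and to the lines spanned by the rows. Its conclusion holds for all of them, and $\|W_S\|_2\le C$, except with probability
$$2(N+m)e^{-3K}+4e^{-r}\le1/N.$$
On this event, define
$$X=\frac1r\Big(I_r+\frac d{C_1}Z\Big)\oplus0.$$
The quadratic form of $X$ is nonnegative on every $V_i$ and on every row. Since $\sum_j\delta_j=0$, we have $\operatorname{tr}X=1$. For $j\in S$, the unpadded rows satisfy
$$w_j^TZw_j\ge1-\frac1d\sum_{i\le Gd}(w_i^Tw_j)^2\ge\frac12,$$
so $w_j^TXw_j\ge\nu:=d/(2C_1r)$.

Pair $X$ with any decomposition in the definition of $\sigma_{\mathcal V}(\lambda)$. This gives
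$$\sigma_{\mathcal V}(\lambda)\ge\sum_j\lambda_jw_j^TXw_j\ge\nu\mathbf 1_S^T\lambda.$$
Lemma 2(b) yields $\rho_\star/\rho_{\sigma_{\mathcal V}}\ge\sqrt{\nu G}/C\ge\sqrt d/C$.

If $n\ge2m$, replace $m$ of the zero columns by an identity matrix. This leaves each $w_j^TXw_j$ unchanged and increases $\|W_S\|_2^2$ by one. For the fixed network $1-\mathbf 1^T\operatorname{ReLU}(Wx)$, let $\hat x$ equal $-2\cdot\mathbf 1_{S^c}$ in these coordinates and zero elsewhere. This produces the center required by Lemma 2(b) and proves the second statement. ∎

*Proof of Corollary 1.* Work on the same event, and suppose the tree has fewer than $2^{G/2}$ leaves. At each split of a neuron outside $S$, keep only the inactive branch. Some remaining leaf splits fewer than $G/2$ neurons of $S$.

In the feasible point of Lemma 2(b), set $y_j=0$ for those neurons. They have $z_j=0$, so the point satisfies either side of each split, and (6) still holds. The bound at this leaf is at most $1-\rho\sqrt\nu\,G/4$, which is nonpositive for $\rho\ge C\rho_\star/\sqrt d$. Finally, $G\asymp K^{1/3}m^{2/3}$. ∎

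## D Proof of Theorem 3

(a) By induction, each $\mathcal P_k$ with $k\ge1$ is compact, convex, closed downward in $\mathbb R^m_+$, and contains a positive vector. It contains $\omega$ and each $e_j/a_j^2$, so $\sigma^{\rm box}_\omega$ dominates its gauge and gives a valid bound. The proofs of Lemmas 1 and 2(a) apply unchanged with $\mathcal P_k$ in place of $\mathcal P$. Since $\lambda_ja_j^2\le1$ on $\mathcal P_k$, Lemma 3 again provides $\mu\ge\lambda$ with $\sigma^{\rm box}_\omega(\mu)\le\sqrt m$.

(b) Let $u=m/2$, and take $H$ from Appendix B. Its row sums are $\pm\sqrt u$, so each row has at least $u/4$ entries of each sign. Use zero biases, $\hat x=0$, the output $1-\sum_{j\le u}x^{(L)}_j$, and
$$W^{(k)}=\begin{bmatrix}H/\sqrt u&0\\ \mathbf 1e_1^T&0\end{bmatrix}\in\mathbb R^{m\times m}.$$
The indicator of the first $u$ neurons lies in $\mathcal P_k$ for every $k\ge1$. As in Lemma 2(b), this gives $\rho_{\rm joint}\ge1/\sqrt u$.

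All rows have unit norm and $\|W^{(k)}\|_2\ge\sqrt u$. The rule (1) therefore passes a ball of radius at least $\rho u^{(k-1)/2}$ into layer $k$. At that layer $\sigma_\star(\lambda)\ge u^{k-1}\|\lambda\|_\infty$, so (6) holds whenever $\mathbf 1^Tv\le\rho^2u^{k-1}$.

Put $t_k=\frac{\rho}{2\sqrt u}(\sqrt u/8)^{k-1}$. We claim that every $x^{(k)}\in[0,t_k]^u\times\{0\}^u$ is feasible, with $z^{(k)}$ and all earlier variables equal to zero. Constraint (6) holds because $\mathbf 1^Tv\le4ut_k^2\le\rho^2u^{k-1}$. Constraint (5) holds if the first $u$ intervals contain $[-2t_k,2t_k]$.

For $k=1$, these intervals are $[-\rho,\rho]$. If the claim holds at layer $k$, then selecting the entries of one sign in a row of $H$ shows that the corresponding interval at layer $k+1$ contains $\pm\sqrt u\,t_k/4=\pm2t_{k+1}$. This proves the claim.

The final bound is at most $1-ut_L$. The certified radius is therefore at most $2(8/\sqrt u)^{L-1}/\sqrt u$, as required. ∎

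## E Extensions

**Corollary 2 (convolutional layers).** *For a zero-padded two-dimensional convolution with $c_{\rm out}$ output channels, an $f\times f$ kernel and stride $s$, there is $\omega\in\mathcal P$ with*
$$\operatorname{loss}(\sigma^{\rm dd}_\omega)\le2.2\,\big(c_{\rm out}\lceil f/s\rceil^2\big)^{1/6}.$$
*The bound does not depend on the image size or the number of input channels.*

*Proof.* Partition the output positions into square tiles of side $\lceil f/s\rceil$. Each tile has at most $m_0=c_{\rm out}\lceil f/s\rceil^2$ neurons. Color the tiles by the parities of their two coordinates, so that tiles of one color read disjoint inputs. Solve (4) on each tile, and let $\omega$ be one quarter of the concatenated solutions. Then $\omega\in\mathcal P$.

Given $\lambda\in\mathcal P$, apply Lemma 3 on each tile, and put $\mu=4t\omega+\theta\odot\lambda$. Each color contributes a block-diagonal remainder, whose value of $\Gamma$ is at most $\sqrt{m_0/(4t)}$ by (3) and (7). Since $\Gamma$ is subadditive, $\sigma^{\rm dd}_\omega(\mu)\le4t+4\sqrt{m_0/(4t)}$. Take $t=(m_0/16)^{1/3}$ and apply Lemma 2(a). ∎

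For $\ell_p$ inputs with $2\le p\le\infty$, let $2/p+1/q=1$. Chiu et al. (2026) use the dense bound
$$\sigma_\star(\lambda)=\min\{\|s\|_q:W^T\operatorname{diag}(\lambda)W\preceq\operatorname{diag}(s)\},$$
and they replace the maximum over $i$ in $\Gamma$ by the $\ell_q$ norm.

**Corollary 3 ($\ell_p$ inputs).** *With these definitions, the solution of (4) satisfies $\operatorname{loss}(\sigma^{\rm dd}_\omega)\le1.1\,m^{1/6}$.*

*Proof.* Applying the Collatz–Wielandt formula to $\bar M-\operatorname{diag}(s)$ shows that the modified $\Gamma(M)$ equals $\inf\{\|s\|_q:s>0,\ \bar M\preceq\operatorname{diag}(s)\}$. This is convex in $M$ by (3), so Lemmas 1 and 2(a) carry over.

For $\lambda\in\mathcal P$, choose $s>0$ with $W^T\operatorname{diag}(\lambda)W\preceq\operatorname{diag}(s)$ and $\|s\|_q\le1+\epsilon$. Applying (7) to $W\operatorname{diag}(s)^{-1/2}$ gives $\bar M\preceq\sqrt{m/(4t)}\operatorname{diag}(s)$. Let $\epsilon\to0$ and conclude as in Theorem 1. ∎

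## F Limitations

Our guarantees compare convex relaxations with one another and do not bound the gap to the true robust radius. They are worst-case statements under exact optimization. We report no experiments, and the one-time cost of (4) may matter for wide dense layers.

Theorem 2 concerns subspaces fixed before the input is seen. It does not cover bases recomputed for each multiplier (Ahmadi and Hall, 2017) or general extended formulations. We do not know the optimal loss for the latter, or whether Gershgorin tests can improve the exponent $1/4$ in Theorem 3.
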